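# Sharp Limits on Predicting the Rate of an Integrate-and-Fire Neuron from Input Correlations of Finite Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leaky integrate-and-fire (LIF) neuron with instantaneous synapses and no refractory period receives many weak spike trains. Only their correlations up to order $k$ are prescribed. These are taken from a reference population of independent Markov groups whose total current has a white plus exponential covariance. We find the extreme output rates allowed by these data, letting first the number of afferents and then $k$ tend to infinity. They are $\nu_G\pm\frac{\pi\sigma_V}{\tau\sqrt{2k}}\,\partial_\mu\nu_G+o(k^{-1/2})$. Here $\nu_G$ is the rate for Gaussian input, $\mu$ the mean current, $\tau$ the membrane time constant and $\sigma_V$ the standard deviation of the free membrane potential. Knowing the complete joint law of every $k$ afferents gives the same limits.

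---

Theories of the response to correlated input usually take rates and pair correlations as their data and replace the current by a Gaussian process. Moreno, de la Rocha, Renart and Parga [1] obtained in this way the dependence of the LIF rate on the magnitude $\alpha$ and time scale $\tau_c$ of the correlations. They supported the Gaussian step with a smallness condition on synaptic weights, Fano factors and correlation coefficients, later described as heuristic [2]. Ensembles with equal pair correlations can produce different rates [3], but those examples use large synchronous volleys and violate the condition [2]. This leaves open how much must be known about many *weak* afferents in order to predict the rate.

We answer this question for the class of inputs defined below, in the limit of many afferents. We prove that: 1) correlations up to order $k$ determine the rate with an uncertainty of exact order $k^{-1/2}$; 2) to leading order in $k$, this uncertainty equals the effect of moving threshold and reset together by $\pm\pi\sigma_V/\sqrt{2k}$, with no expansion in $\alpha$ or $\tau_c$; 3) unlimited recordings from every set of $k$ afferents leave the same uncertainty; and 4) order four bounds the rate, whereas order three does not if a fixed fraction of the reference trains are independent Poisson processes. The last fact is deduced from a theorem of Narayanan [4].

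**Neuron model and afferent populations.** The potential obeys

$$\dot V=-\frac V\tau+I(t),\qquad I(t)=\mu+\frac1{\sqrt N}\sum_{i=1}^N\sum_{p=1}^{P}j_p\,[x_{ip}(t)-\nu_p].\tag{1}$$

It starts at $V(0)=H$. Whenever $V\ge\Theta$, the neuron fires and $V$ returns at once to $H<\Theta$. The spike trains $x_{ip}$ have rates $\nu_p$, and the fixed weights $j_p$ may have either sign. The output rate $\nu_{out}$ is the upper limit, as $t\to\infty$, of the expected number of spikes in $[0,t]$ divided by $t$.

In the *reference population* the $N$ groups $(x_{i1},\dots,x_{iP})$ are independent and identically distributed. Each is generated by a stationary irreducible finite Markov chain in continuous time, whose transitions (self-transitions included) emit at most one spike. We assume that the current has the covariance studied in [1],

$$C(t)=\sigma_w^2\Big[\delta(t)+\frac{\alpha}{2\tau_c}e^{-|t|/\tau_c}\Big],\qquad \sigma_w>0,\quad\alpha>-1.\tag{2}$$

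Poisson trains sharing a two-state rate within each group realize every $\alpha\ge0$ and $\tau_c>0$. Renewal trains with two exponential stages realize $-\tfrac12\le\alpha<0$.

Let $\nu_G(\mu)$ be the rate for a Gaussian current with mean $\mu$ and covariance (2). Without threshold, the potential has variance

$$\sigma_V^2=\frac{\sigma_w^2\tau}{2}\Big(1+\frac{\alpha\tau}{\tau+\tau_c}\Big).\tag{3}$$

A population is *$k$-compatible* if all its correlation functions of order at most $k$ equal those of the reference. It is *$k$-indistinguishable* if every $k$ of its trains have the reference joint law. The second property implies the first. For $k\ge2$ and large $N$, all these populations satisfy the smallness condition of [1], since the weights vanish and each train is correlated with boundedly many others.

Let $\nu^+_{k,N}$ and $\nu^-_{k,N}$ be the supremum and infimum of $\nu_{out}$ over the stationary populations of either class. Let $\nu_k^\pm$ be any of their limit points as $N\to\infty$.

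**Theorem.** *(i) The function $\nu_G$ is continuously differentiable and $\partial_\mu\nu_G>0$. The rates $\nu_k^\pm$ are finite for $k\ge4$, and as $k\to\infty$*

$$\boxed{\;\nu_k^\pm=\nu_G\pm\frac{\pi\,\sigma_V}{\tau\sqrt{2k}}\,\frac{\partial\nu_G}{\partial\mu}+o(k^{-1/2}).\;}\tag{4}$$

*(ii) Suppose that one train of the reference group is Poisson, independent of the others, with nonzero rate and weight. Then $\nu^+_{3,N}\ge c\log N$ for some $c>0$ and all large $N$.*

**Solution of the extremal problem.** We first show that, with high probability, a small change of the input can alter the spike count only at one near miss of the threshold. That event can be located with a vanishing fraction of the resolution that $k$ moments provide. What remains is an extremal problem in one variable.

Set $\tau=1$, $\Delta=\Theta-H$ and $\nu_G'=\partial_\mu\nu_G$. Constants $c,C$ do not depend on $k$ or $N$ and are locally uniform in $\mu$. A quantity is *negligible* if it is $O(k^{-A})$ for every $A$. Except in Lemma 1 and the proof of (ii), $k$ is large.

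*The free potential.* Let $U_N(t)=\int_{-\infty}^te^{-(t-s)}I(s)\,ds$, and let $U$ be its Gaussian counterpart. For a free potential $u$, write $V=u-K$. Then $K$ decays at unit rate and jumps by an amount $\Delta_n$ at the $n$-th spike. If $\kappa_n$ is the value of $e^tK$ after that spike,

$$t_n=\inf\{t\ge t_{n-1}:u(t)-e^{-t}\kappa_{n-1}\ge\Theta\},\qquad \kappa_n=\kappa_{n-1}+\Delta_ne^{t_n}.\tag{5}$$

For Gaussian input $\Delta_n=\Delta$. For a 2-compatible population no two input spikes coincide, so $\Delta\le\Delta_n\le\Delta+CN^{-1/2}$.

Induction in (5) gives two comparison rules:

- Raising $u$, or lowering the initial $K$ or the $\Delta_n$, can only advance each $t_n$.
- When all $\Delta_n=\Delta$, adding $\Delta$ to the initial $K$ costs at most one spike. Indeed, the new $t_n$ is no later than the old $t_{n+1}$.

Just after a spike $K\le u-\Theta+\Delta_n$, and

$$\sum_{s<t_n\le t}\Delta_n=K(t)-K(s)+\int_s^tK.\tag{6}$$

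Call a continuous process *admissible* if its mixed moments of order at most $k-2$ are those of $U$.

**Lemma 1.** *Let $k\ge4$. Over all $N$, all $t\ge0$ and all $k$-compatible populations, stationary or not, $\sup_{[t,t+1]}|U_N|$ and $K(t)$ have bounded fourth moments. As $N\to\infty$, any sequence of time translates of such $U_N$ has a subsequence converging in law, locally uniformly, to an admissible process.*

*Proof.* Moments up to order $k$ are those of the reference, whose cumulants of order $m\ge3$ are $O(N^{1-m/2})$. For each $p$, let $X_p$ be the centered total count of the trains $x_{ip}$, divided by $\sqrt N$. For $|t-s|\le1$,

$$E|X_p(t)-X_p(s)|^4\le C\big(|t-s|^2+|t-s|/N\big).$$

Kolmogorov's criterion therefore applies to the linear interpolation of $X_p$ on the mesh $1/N$. Counts are monotone, so the interpolation error is at most twice the largest mesh increment plus $CN^{-1/2}$. On a unit interval its fourth moment is $O(1/N)$.

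This gives tightness and the bound on $U_N$, and the bound on $K$ follows. Moments up to order $k-2$ pass to the limit by uniform integrability. ∎

By (6), $\nu_k^\pm$ is finite for $k\ge4$.

For the Gaussian input we use the one-noise representation of [1]. With $\beta=\sqrt{1+\alpha}-1$ and a Brownian motion $W$,

$$dU=(\mu-U+z)\,dt+\sigma_w\,dW,\qquad \tau_c\,dz=-z\,dt+\beta\sigma_w\,dW.\tag{7}$$

The spectral density of $U$ lies between two positive multiples of $(1+\omega^2)^{-1}$. Hence

$$\operatorname{Var}\int f\,dU\le C\|f\|_2^2,\qquad \|h\|_{CM}^2\le C\int(h^2+\dot h^2),\tag{8}$$

where $\|\cdot\|_{CM}$ is the Cameron–Martin norm.

*A single near miss decides the count.* Fix the scales

$$L=\log k,\quad T_0=\lceil k^{0.001}\rceil,\quad T=\lceil k^{0.003}\rceil,\quad \epsilon=k^{-0.48},\quad \epsilon'=k^{-0.52},\quad r=k^{-1/4},$$

and an integer $S$ with $T_0<S\le T$. An *orbit* is a solution of (5) on $[0,S]$ with right-continuous input $u$, with $|K(0)|\le k$, and with $\Delta\le\Delta_n\le\Delta+\epsilon^2$. Its *count* is its number of spikes in $(T_0,S]$.

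By (6), the count is at most $CT(1+\sup|u|)$. For inputs within distance 1 of an admissible process, Hölder's inequality then shows that an event of probability $O(k^{-0.53})$ contributes $O(k^{-0.52})$ to the expected count.

**Lemma 2.** *Jointly with $U$ one can define integers $0\le q_0,q_1\le2TL^2$, an interval $\Lambda\subset[0,S]$ of length $r$, and a function $\gamma$ on $\Lambda$ with $|\gamma|\le3L$, having the following properties.*

*(a) $P(q_0\ne q_1)\le k^{-0.476}$.*

*(b) Outside an exceptional event of probability at most $k^{-0.53}$, every orbit with $\sup|u-U|\le\epsilon$ has count $q_0$ or $q_1$. The count is $q_1$ if $\sup_\Lambda(u-\gamma)>\epsilon'$, and it is $q_0$ if $\sup_\Lambda(u-\gamma)<0$.*

*Proof.* By stationarity we may translate $[0,S]$ and the counting interval by an independent uniform $\vartheta\in[0,1]$. Continue each orbit beyond its final time with input $U$. The filtration $\mathcal F_t$ is that of (7) and does not contain $\vartheta$.

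*Step 1: typical paths.* Outside a negligible event, on $[0,T+2]$ we have

$$|U|,|z|\le L,\qquad |U(t)-U(s)|\le\Delta/4\quad\text{for }|t-s|\le L^{-2}.\tag{9}$$

All constructions below are stopped when (9) first fails, and that event is declared exceptional.

Call an interval of length $22\log L$ *quiet* if $U<\Theta-1$ on it. On a given interval of this length, $|U-\mu|\le1$ with probability at least $L^{-C}$. This follows by splitting it into unit intervals, since symmetric convex events are positively correlated under a centered Gaussian law [5]. A Cameron–Martin shift, bounded by (8), gives a bound of the same form for the event $U\le\Theta-3$.

Truncating the moving-average kernel of $U$ at lag $L$ changes $U$ by less than 1, outside a negligible event. It also makes intervals at distance $L$ independent. Thus, for some constant $A$ and outside a negligible event, every subinterval of $[0,T]$ of length $L^A$ contains a quiet interval.

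*Step 2: brackets.* A *bracket* consists of two solutions of (5) started at a stopping time. The early one has input $U+\epsilon$, initial value $K^-$ and jumps $\Delta$. The late one has input $U-\epsilon$, initial value $K^+$ and jumps $\Delta+\epsilon^2$. We require $-1\le K^-\le K^+$, a gap $\eta=K^+-K^-\le L^{-16}$, and that the late solution start below threshold.

Any orbit with $|u-U|\le\epsilon$ whose $K$ starts between $K^-$ and $K^+$ has its $n$-th subsequent spike in $[t_n^-,t_n^+]$. Put

$$d_n=\min(t_n^+-t_n^-,1),\qquad \eta_n=e^{-t_n^-}(\kappa^+_{n-1}-\kappa^-_{n-1}),\qquad \eta_n'=\eta_n+C_0d_n+\epsilon^2,$$

with $C_0=2(\Delta+1)$. The bracket *breaks* at the first $n$ with $\eta_n'>L^{-16}$. Step $n$ is *reached* if $t_n^-\le T+1$ and there has been no earlier break.

By (9), successive early spikes are at least $L^{-2}$ apart, so at most $2TL^2$ steps are reached. Until a break, $t_{n-1}^+<t_n^-$, and (5) gives

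$$\eta_{n+1}\le e^{-L^{-2}}\eta_n'.\tag{10}$$

At time $t_n^-$ the late potential is within $\eta_n+2\epsilon$ of threshold, and its drift is at least $-3L$. The maximum of $\sigma_wW(s)-3Ls$ over $[0,v]$ has density at most $CL/\sqrt v$ for $v\le1$. Therefore

$$P(d_n>v\mid\mathcal F_{t_n^-})\le \frac{CL(\eta_n+\epsilon)}{\sqrt v},\qquad E[d_n^{3/4}\mid\mathcal F_{t_n^-}]\le CL(\eta_n+\epsilon).\tag{11}$$

Let $m_n=E[(\eta_n')^{3/4};\ n\text{ reached}]$, conditional on the start of the bracket. Since $\eta_n\le L^{-4}\eta_n^{3/4}$, eqs. (10) and (11) imply

$$m_1\le2\eta^{3/4}+CL\epsilon,\qquad m_{n+1}\le(1-\tfrac12L^{-2})\,m_n+CL\epsilon.$$

Consequently

$$m_n\le2\eta^{3/4}e^{-(n-1)/(2L^2)}+CL^3\epsilon.\tag{12}$$

Call the bracket *ambiguous* if it breaks, or if some $[t_n^-,t_n^+]$ contains an endpoint of the counting interval. A break has probability at most $L^{12}\sum m_n$. Averaging over $\vartheta$, an interval of length $d_n$ contains an endpoint with probability at most $2d_n$. Hence, conditionally on its start,

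$$P(\text{ambiguous})\le L^C(\eta^{3/4}+T\epsilon).\tag{13}$$

All orbits in an unambiguous bracket have the same number of subsequent spikes in the counting interval.

*Step 3: loss of the initial condition.* After time $2L+1$, all orbits under consideration have $-1/k\le K\le2L$. At the end of a subsequent quiet interval they lie in one bracket of gap $L^{-20}$.

Run this bracket until it breaks, completes $\lceil L^4\rceil$ steps, or has no early spike for a time $2L$. This takes at most $3L^5$ time units. By (12) and Markov's inequality, with conditional probability $1-O(1/L)$ it ends unbroken with gap at most $(L^4\epsilon)^{4/3}$.

After a failure, try again at the next quiet interval. There is time for $L^2$ attempts before $T_0$, so one succeeds outside a negligible event. Start the *main bracket* there. It contains all the orbits and satisfies $m_n\le CL^4\epsilon$. It is ambiguous with probability at most $TL^C\epsilon\le k^{-0.476}$. When it is unambiguous, let $q_0=q_1$ be the common count.

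*Step 4: the first long delay.* Let $n_*$ be the first step of the main bracket with $d_n>r$. By (10), $\eta_n\le CL^2r$ for $n\le n_*$, so no break precedes $n_*$. By (11), $n_*$ exists with probability at most $TL^C\epsilon r^{-1/2}$.

Put $\Lambda=[t^-_{n_*},t^-_{n_*}+r]$. At the right end of $\Lambda$, separate the orbits according to whether they have fired in $\Lambda$. Each class lies in a new bracket of gap at most $CL^2r$. We discard three events.

1. Some $[t_n^-,t_n^+]$ with $n<n_*$ contains an endpoint of the counting interval, where $n_*=\infty$ is allowed. The probability is at most $2r^{1/4}\sum m_n\le TL^C\epsilon r^{1/4}$.

2. The step $n_*$ exists, and either $\Lambda$ contains an endpoint or one of the two new brackets is ambiguous. By (13) and $T\epsilon\le r^{3/4}$, the probability is at most $TL^C\epsilon r^{-1/2}r^{3/4}$.

3. We have $\eta_{n_*}>\epsilon'$, and the main bracket is ambiguous at step $n_*$ or later.

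To bound the third event, note that $n=n_*$ implies $\eta_n'\le CL^2d_n$ and $T\epsilon\le d_n^{3/4}$. Given step $n$, the probability of ambiguity at that step or later is therefore at most $L^Cd_n^{3/4}$, by (13). By (11), the event has probability at most

$$L^C\sum_nE[\eta_n+\epsilon;\ n\le n_*,\ \eta_n>\epsilon']\le L^C\big(r^{1/4}+\epsilon(\epsilon')^{-3/4}\big)\sum_nm_n.$$

All three bounds are $O(L^Ck^{-0.539})$.

Suppose that none of these events occurs and the main bracket is ambiguous. Then $n_*$ exists, and the count takes one value $q_1$ for orbits that fire in $\Lambda$ and one value $q_0$ for the others. Set $\gamma(t)=\Theta+e^{-t}\kappa^-_{n_*-1}$. On $\Lambda$, each orbit has $\gamma\le\Theta+K\le\gamma+\epsilon'$ until it fires. This proves (b).

If $\Lambda$ lies beyond the counting interval, then $q_0=q_1$. On the exceptional event put $q_0=q_1=0$. Whenever $q_0=q_1$, take any fixed $\Lambda$ and $\gamma=0$. Statement (a) follows from Step 3. ∎

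*The Gaussian rate.* Let $\mathcal N_t(u)$ be the number of spikes in $[0,t]$ when $K$ starts at zero and all $\Delta_n=\Delta$. It is nondecreasing in $u$. Put $g_t(x)=E\,\mathcal N_t(U+x)$. The comparison rules show that $g_t$ is subadditive in $t$ and that $g_t(x)/t\to\nu_G(\mu+x)$.

We have $\|\mathcal N_t\|_2\le Ct$ for $t\ge1$. Differentiating the Cameron–Martin density and using (8) gives

$$|g_t'|+|g_t''|\le Ct^2.\tag{14}$$

**Lemma 3.** *The functions $\phi_k=(g_T-g_{T_0})/(T-T_0)$ converge to $\nu_G(\mu+\cdot)$ in $C^1$ on bounded intervals, and $\nu_G'>0$.*

*Proof.* A Gaussian neuron started at any earlier time is an orbit, outside a negligible event. Apply Lemma 2 with $S=T$ and average over that starting time. This gives $|\phi_k(x)-\nu_G(\mu+x)|\le k^{-0.46}$.

Apply the interpolation inequality $\|f'\|\le C(\|f\|+\sqrt{\|f\|\,\|f''\|})$, in the supremum norm, to $f=\phi_k-\phi_{k'}$ with $k\le k'\le2k$. By (14), $\|f'\|\le k^{-0.2}$. These bounds are summable over dyadic $k$, which proves the convergence.

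For positivity, let $h_j(s)$ vanish before $j-1$, rise linearly to 1 at $s=j$, and equal $e^{j-s}$ afterwards. For $1\le j\le t$, compare the inputs $U+Mh_j$ and $U$. Denote their values of $K$ at time $j$ by $K'$ and $K$.

The first neuron is never behind in spikes. Integration by parts in $K(j)=\Delta\int e^{s-j}d\mathcal N_s$ shows that it leads by at least $(K'-K)/\Delta$ spikes at time $j$. Afterwards it behaves as a neuron with input $U$ and initial value $K'-M$. Also $K'-K\ge M-(\Theta-V(j))$, where $V$ is the second potential. The comparison rules give

$$\mathcal N_t(U+Mh_j)-\mathcal N_t(U)\ge\frac{M-(\Theta-V(j))}{\Delta}-1.$$

Write $U=\xi h_j+U^\perp$, where $\xi$ is centered Gaussian and independent of $U^\perp$. Its variance does not depend on $j$. For a large fixed $M$, with probability at least $1/2$, the nondecreasing function $s\mapsto\mathcal N_t(sh_j+U^\perp)$ has a jump in $[-M,2M]$.

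The derivative of $E\mathcal N_t$ in direction $h_j$ is thus at least $c>0$. Since $\sum_jh_j\le3$, monotonicity gives $g_t'\ge c\lfloor t\rfloor/3$, locally uniformly in $x$. Hence $\nu_G'>0$. ∎

*The resolution of $k$ moments.* The next lemma shows that $k$ Gaussian moments resolve frequencies up to $\sqrt{2k}$ and no further. Part (b) is a form of the Mhaskar–Saff inequality [6].

**Lemma 4.** *Fix $0<\delta<1$ and let $\xi$ be standard Gaussian. There is $c=c(\delta)>0$ such that the following hold for large $k$.*

*(a) If $X$ has the moments of $\xi$ up to order $k-2$ and $|\omega|\le(1-\delta)\sqrt{2k}$, then $|Ee^{i\omega X}-Ee^{i\omega\xi}|\le e^{-ck}$.*

*(b) If $Q$ is a polynomial of degree at most $k$ and $|\omega|\ge(1+\delta)\sqrt{2k}$, then $|E\,Q(\xi)e^{i\omega\xi}|\le e^{-ck}E|Q(\xi)|$.*

*Proof.* (a) Let $n=\lfloor k/2\rfloor-1$. The normalized Hermite polynomials $p_0,\dots,p_n$ are orthonormal for the law of $X$. Put $c_j(t)=e^{-t^2/2}(it)^j/\sqrt{j!}$ and $v_t=\sum_{j<n}c_j(t)p_j$. The three-term recurrence gives

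$$\partial_tv_t-ixv_t=i\sqrt n\,(c_np_{n-1}-c_{n-1}p_n).$$

The numbers $|c_j(t)|^2$ are Poisson probabilities with mean $t^2$. So the right side is exponentially small in $L^2$ for $|t|\le|\omega|/2$. Integrating in $t$ shows that $v_{\omega/2}(X)$ is exponentially close to $e^{i\omega X/2}$ in $L^2$. The same holds for $\xi$, and $Ev_{\omega/2}^2$ is the same for both laws.

(b) The expectation has the form $\tilde Q(\omega)e^{-\omega^2/2}$ with $\deg\tilde Q\le k$. For real $\omega$ it is bounded by $E|Q|$. The entire function

$$\zeta^k\,\tilde Q\big(\sqrt{k/2}\,(\zeta+\zeta^{-1})\big)\,e^{-k(1+\zeta^2)/2}$$

has the same bound on the unit circle, and hence inside it. Take $\zeta=\pm e^{-s}$. At $\omega=\pm\sqrt{2k}\cosh s$ the expectation is then at most $E|Q|\exp[-k(\tfrac12\sinh2s-s)]$. ∎

*Reduction to one variable.* We extract the objects of Lemma 2 by noisy linear readings of the input. Smoothing with a band-limited kernel is an idea from the theory of limited independence [7]. Here the second set of readings depends on the first.

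Fix an even Schwartz function $\chi$ with $0\le\chi\le\chi(0)=1$ and Fourier transform supported in $[-1,1]$. To *read* a number with precision $s$ is to add independent noise with density proportional to $\chi(\cdot/s)$. Given a path $u$, proceed as follows.

1. With precision $s_1=k^{-0.49}$, read $u(0)$ and the increments of $u$ over all dyadic subintervals of $[0,S]$ of length between $s_1^2$ and 1. Summation along dyadic expansions, followed by linear interpolation, gives an estimate $\hat u$.

2. Draw $(U^*,q_0,q_1,\Lambda,\gamma)$ from the conditional law that $U$ and its objects from Lemma 2 would have, given these readings of $U$.

3. Cover $\Lambda$ by two adjacent dyadic subintervals of $[0,S]$ of length in $[r,2r)$, and let $w$ be their left end. With precision $s_2=k^{-0.53}$, read the increments over their dyadic subintervals of length at least $s_2^2$. This gives an estimate $\hat v$ of $u-u(w)$ on $\Lambda$. Put $\theta=-\sup_\Lambda(\hat v-\gamma)$.

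The *record* consists of all readings and drawn objects. Define

$$a=\min(q_0,q_1),\qquad b=|q_1-q_0|,\qquad D=u(w)-\theta,\qquad G=\pm D,$$

with the minus sign exactly when $q_1<q_0$. If any reading exceeds $k$ in modulus, set $a=b=0$.

For a linear functional $\ell$, let $\|\ell\|$ be the standard deviation of $\ell(U)$. Let $\Phi$ be a function of the record, with $|\Phi|\le k$, that vanishes when a reading exceeds $k$ in modulus. Let $f$ have a Fourier transform of total mass at most $k^4$. We claim that

$$E[\Phi f(G)\mid u]=\int e^{i\ell(u)}\,m(d\ell),\qquad \|m\|_{TV}\le\exp(k^{0.99}),\tag{15}$$

where every $\ell$ has the form

$$\ell(u)=\pm\omega\,u(w)+\ell_0(u),\qquad \omega\in\operatorname{supp}\hat f,\qquad \|\ell_0\|\le k^{0.495}.\tag{16}$$

To see this, write $f$ and each noise density as a Fourier integral. There are at most $C(T/s_1^2+r/s_2^2)\le Ck^{0.983}$ readings. Integration over each reading and its frequency costs a factor at most $k^2$ in total variation. Each frequency is at most the inverse precision. Applying (8) to each dyadic level gives $\|\ell_0\|\le CL(\sqrt T/s_1+\sqrt r/s_2)$, which proves the claim.

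Now let $\tilde U$ be admissible. By (15) with $f=1$ and Lemma 4(a), its record has the same law as that of $U$, up to a negligible error in total variation.

Kolmogorov's criterion with arbitrarily high fixed moments, and the tails of $\chi$, control the estimates. Outside a negligible event, $\hat u$ has error at most $\epsilon/8$ and $\hat v$ has error at most $\epsilon'$. For Gaussian input, $(U^*,\hat u)$ has the law of $(U,\hat u)$. So also for $\tilde U$, with probability at least $1-2k^{-0.53}$, the draw $U^*$ is nonexceptional and within $\epsilon/4$ of $\tilde U$. Lemma 2 yields:

**(R)** *Outside an event of probability $O(k^{-0.53})$, the following holds for all $|x|\le\epsilon/2$. Every orbit with input within $\epsilon'$ of $\tilde U+x$ has count $q_0$ or $q_1$. The count is $q_1$ if $D+x>3\epsilon'$, and it is $q_0$ if $D+x<-3\epsilon'$.*

For Gaussian input, define the measure $\lambda(A)=E[b;\,G\in A]$.

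**Lemma 5.** *Let $\Omega$ be a fixed positive multiple of $\sqrt k$. Let $f$ be piecewise continuous with $|f(x)|\le C/(1+x^2)$. Then $\int|f(\Omega x)|\,d\lambda\le CS^2/\sqrt k$, and for $S=T$*

$$\int f(\Omega x)\,\lambda(dx)=\frac T\Omega\Big(\nu_G'\int f+o(1)\Big).\tag{17}$$

*Moreover, $\lambda([-3\epsilon',3\epsilon'])=O(k^{-0.51})$.*

*Proof.* For $x<x'$ in $[-\epsilon/2,\epsilon/2]$, let $Y$ be the change in $\mathcal N_S-\mathcal N_{T_0}$ when the input goes from $U+x$ to $U+x'$. On the event in (R), $|Y|\le b$, and

- $Y=q_1-q_0$ if $-D\in(x+3\epsilon',\,x'-3\epsilon')$;
- $Y=0$ if $-D\notin[x-3\epsilon',\,x'+3\epsilon']$.

Monotonicity and (14) give $EY^+\le CS^2(x'-x)$ and $EY^-\le CT_0^2(x'-x)$. For intervals $A\subset[-\epsilon/4,\epsilon/4]$ it follows that

$$\lambda(A)\le CS^2|A|+O(k^{-0.51}).\tag{18}$$

The part of $\lambda$ coming from $q_1<q_0$ obeys (18) with $T_0^2=o(T)$ in place of $S^2$.

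For $S=T$, Lemma 3 gives $EY=(1+o(1))T\nu_G'(x'-x)$. Hence the measures $A\mapsto(\Omega/T)\lambda(A/\Omega)$ converge on bounded intervals to $\nu_G'\,dx$. They are also uniformly bounded on unit intervals within $|x|\le\Omega\epsilon/4$.

Finally, $Eb\le k^{-0.47}$ by Lemma 2(a). The region $|x|>\epsilon/4$ thus contributes at most $Ck^{-0.47}/(\Omega\epsilon)^2=O(k^{-0.51})$ to either integral. ∎

Let $q^+(u)$ and $q^-(u)$ be the largest and smallest counts of orbits with input at distance less than $\epsilon'$ from $u$. For Gaussian input, (R) and Lemma 5 give

$$E\big|q^\pm(U)-a-b\mathbf 1_{G>0}\big|=O(k^{-0.51}),\qquad Eq^\pm(U)=(S-T_0)\nu_G+O(k^{-0.51}).\tag{19}$$

For the second relation, place the count of a neuron started at an earlier time between $q^-$ and $q^+$, and average over the starting time.

*Bounds for all compatible populations.* We use Beurling's function [8], rescaled. It is an entire function $B$ of exponential type 1 that satisfies, on the real line,

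$$0\le B(x)-\mathbf 1_{x\ge0}\le\frac C{1+x^2},\qquad \int\big(B-\mathbf 1_{x\ge0}\big)\,dx=\pi.$$

Fix a small $\delta>0$ and put $\Omega=(1-\delta)\sqrt{2k}/\sigma_V$. On the event in (R),

$$a+b\,\big[1-B(\Omega(3\epsilon'-G))\big]\le q^\pm(\tilde U)\le a+b\,B(\Omega(G+3\epsilon')).$$

Multiply each $B$ by $\chi(G/k^3)$. This changes the expectations by $O(1/k)$ and makes (15) applicable, with $|\omega|\le\Omega+1$. Since $U(w)$ has standard deviation $\sigma_V$, eq. (16) gives $\|\ell\|\le(1-\delta/2)\sqrt{2k}$.

By Lemma 4(a), we may therefore compute both outer expectations with Gaussian input. Lemma 5 applies, since the displacement $3\Omega\epsilon'$ tends to zero. Together with (19), it gives

$$\big|Eq^\pm(\tilde U)-(S-T_0)\nu_G\big|\le\begin{cases}CS^2/\sqrt k,&T_0<S\le T,\\[2pt](\pi+o(1))\,T\nu_G'/\Omega,&S=T.\end{cases}\tag{20}$$

Take any sequence of $k$-compatible populations with $N\to\infty$, and any times $t_N\ge0$. By Lemma 1 and Skorokhod representation, a subsequence of $U_N(t_N+\cdot)$ converges almost surely to an admissible process. The neuron is an orbit unless $|K(t_N)|>k$. That event contributes $O(1/k)$ to the expected count, by the fourth-moment bounds. These bounds also give uniform integrability.

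Thus, as $N\to\infty$, the bounds (20) hold for the expected number of actual spikes in $(t+T_0,t+S]$. They hold uniformly in $t$ and in the population, stationary or not. Take $S=T$, average over $t$, and let $k\to\infty$ and then $\delta\to0$. This proves that no rate lies outside the limits (4).

*Populations that reach the limits.* We need a real Schwartz function $\psi$ whose Fourier transform has compact support in $\{|\omega|\ge1\}$, and such that

$$\psi\ge-1+\delta,\qquad \int_0^\infty\psi\ge\pi-6\delta.\tag{21}$$

Let $F_m\ge0$ be the Fejér kernel, with period $2\pi$ and mean 1. Consider $(1-\delta)[F_m(x-\delta)-1]\chi(x/M)$. As $M\to\infty$, its integral over $x>0$ tends to

$$2(1-\delta)\sum_{j=1}^{m}\Big(1-\frac jm\Big)\frac{\sin j\delta}j,$$

which tends to $(1-\delta)(\pi-\delta)$ as $m\to\infty$. Its spectrum avoids $|\omega|<1-1/M$, so a slight rescaling gives $\psi$.

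Now take $S=T$ and $\Omega=(1+\delta)\sqrt{2k}/\sigma_V$, and define

$$\Psi(u)=E\big[\mathbf 1_{b\ne0}\,\psi(\Omega G)\mid u\big].$$

This function is bounded and at least $-1+\delta$. It depends only on the values of $u$ on a finite dyadic grid. Its Lipschitz constant is polynomial in $k$, as one sees by bounding the change in each noise density. It has the form (15) with $\|\ell\|\ge(1+\delta/2)\sqrt{2k}$.

The same representation shows that $E[a\mathbf 1_{b\ne0}\psi(\Omega G)]$ is negligible for Gaussian input, because $|Ee^{i\ell(U)}|\le e^{-k}$. From (17) and (19),

$$E\big[(1+\Psi(U))\,q^\pm(U)\big]=(T-T_0)\nu_G+\frac T\Omega\Big(\nu_G'\int_0^\infty\psi+o(1)\Big).\tag{22}$$

It remains to realize this reweighting with spike trains.

Divide time into translates of the block $[-2T_0,T+T_0]$, and call $[-T_0,T]$ its *core*. Given the Markov states at all block ends, the paths of different groups and blocks are independent. By exponential mixing, the conditional law of a core path dominates $1-\varepsilon_0$ times its unconditional law, where $\varepsilon_0=Ce^{-cT_0}$.

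The reference can therefore be generated in four stages:

1. Draw the states at the block ends.
2. In each block, declare each group *free* independently with probability $1-\varepsilon_0$.
3. Draw free cores independently from the unconditional law, and the other cores from the residual law.
4. Fill in the rest of each path from its conditional law.

In each block separately, we may replace the independent free cores by a $k$-wise independent family with the same marginals. Any $k$ groups then retain their reference law over all time.

Let $\bar U_N(t)=\mu+\int_{-T_0}^te^{-(t-s)}(I-\mu)\,ds$. On $[0,T]$ it differs negligibly from $U_N$ in $L^2$, for every 2-compatible population. Its grid values are $\mu+N^{-1/2}\sum_iY_i$, where $Y_i$ is a centered function of the core of group $i$.

Choose a finite partition of core paths into *types* of positive probability. Take it so fine that $Y_i^\circ=E[Y_i\mid\text{type}]$ is within $e^{-k}$ of $Y_i$ in $L^2$. If $N'$ groups are free, put

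$$Z_N=\mu+(N')^{-1/2}\sum_{i\text{ free}}Y_i^\circ.$$

Under the reference law and for large $N$, this is negligibly close in $L^2$ to the grid values of $U_N$. Indeed, the omitted groups contribute a fraction $\varepsilon_0$ of the variance.

The vector $Z_N$ is an affine function of $\xi_N$, the centered and normalized numbers of free groups of each type, with one type left out. As $N'\to\infty$, $\xi_N$ converges with all moments to a nondegenerate Gaussian vector $\xi$. Let $Z$ be the corresponding limit of $Z_N$.

The coefficients of each $\ell$ in the representation of $\Psi$ have total size polynomial in $k$. Hence $\ell(Z)$ has standard deviation at least $(1+\delta/3)\sqrt{2k}$. Condition on the part of $\xi$ independent of $\ell(Z)$, apply Lemma 4(b), and integrate in (15). For every polynomial $Q$ of degree at most $k$,

$$|E\,Q(\xi)\Psi(Z)|\le e^{-ck}E|Q(\xi)|.$$

These polynomials form a finite-dimensional space. For large $N'$, the same inequality therefore holds for $\xi_N$ and $Z_N$ with an extra factor 2.

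We remove the remaining error by duality, as is done for random bits in [9]. The Hahn–Banach theorem gives a function $e_N(\xi_N)$ with $|e_N|\le2e^{-ck}$ such that $\Psi(Z_N)-e_N$ is orthogonal to every such $Q(\xi_N)$. Then

$$1+\Psi(Z_N)-e_N\tag{23}$$

is a positive probability density with respect to the law of the independent free cores.

This density is symmetric in the groups and preserves the factorial moments of the type numbers up to order $k$. So the types are $k$-wise independent with the correct marginals. It does not alter the law of the cores given their types, so the same is true of the cores.

Use (23) independently in every block with $N'$ large enough. Shift the block grid by a uniform random fraction of its period. The resulting population is stationary and exactly $k$-indistinguishable.

To find its rate, condition on the shift. Under the reference law $U_N$ converges to $U$, so for large $N$ we can couple them within $e^{-k}$, outside a negligible event. The density (23) then differs negligibly in $L^1$ from $1+\Psi(U)$. Reweight this coupling by (23). The core, and hence $\bar U_N$, now has its new law. The earlier blocks affect the count only through the negligible difference $U_N-\bar U_N$ and through $K(0)$.

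Thus, up to $O(1/k)$, the expected number of spikes in $(T_0,T]$ lies between the two quantities in (22). The rest of each period has length $4T_0$. By (20) with $S=5T_0$, it contributes $4T_0\nu_G+O(T_0^2/\sqrt k)$ spikes. Divide by the period $T+3T_0$ and use $T_0^2=o(T)$. For all sufficiently large $N$,

$$\nu_{out}\ge\nu_G+\frac{\pi-6\delta-o(1)}{1+\delta}\,\frac{\sigma_V\,\nu_G'}{\sqrt{2k}}.$$

Since $\int\psi=0$, replacing $\psi(x)$ by $\psi(-x)$ lowers the rate by the same amount. Letting $k\to\infty$ and then $\delta\to0$, and restoring $\tau$, completes the proof of (i).

*Order three.* Narayanan [4] constructed 3-wise independent uniform signs $\varsigma_1,\dots,\varsigma_n$ with

$$E\max_{j\le n}|\varsigma_1+\dots+\varsigma_j|\ge c\sqrt n\log n.$$

Multiplying them by one independent sign makes their law symmetric.

In each unit interval, consider the Poisson trains with exactly one spike. Their number is of order $N$. The spike time is specified by an offset in $[0,\tfrac12)$ and by a fair sign that selects the first or second half of the interval. Order these trains by offset and assign them the signs above, independently in different intervals. Any three trains keep their joint law.

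During the first half, the centered integrated current is the sum of two terms. One is $j_p/(2\sqrt N)$ times the partial sum of the signs. The other is the conditional expectation of the reference process given everything except the signs. Its supremum has bounded mean, by Jensen's inequality.

Since $E|U_N(t)|\le C$, the supremum of $U_N$ over each unit interval has mean at least $c\log N$. Now $K\ge U_N-\Theta$, and $K$ decays at unit rate, so (6) gives $\nu_{out}\ge c\log N$. A uniform time shift makes the population stationary. This proves (ii). ∎

**Consequences and comparison with earlier results.** Raising $\mu\tau$ is equivalent to lowering $\Theta$ and $H$ together. Equation (4) therefore describes a common displacement of threshold and reset. Fast synaptic filtering also acts by such a displacement [10]. Here, however, the displacement has either sign, and the prescribed correlations do not reveal which.

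For $\alpha=0$, $\nu_G$ is the white-noise rate $\nu_0$. In the notation of [1],

$$\frac{\nu_k^\pm-\nu_0}{\nu_0}=\pm\frac{\pi\,\tau\nu_0}{\sqrt{2k}}\,\big[R(\hat\Theta)-R(\hat H)\big]+o(k^{-1/2}),\tag{24}$$

where $R(t)=\sqrt{\pi/2}\,e^{t^2}(1+\operatorname{erf}t)$, $\hat\Theta=(\Theta-\mu\tau)/(\sigma_w\sqrt\tau)$, and $\hat H$ is defined likewise. For the parameters of Fig. 2 of [1], the leading term is about $2.7/\sqrt k$ in the balanced state and $1.1/\sqrt k$ in the unbalanced state. In this example, the regime more sensitive to pair correlations is also the one more exposed to unmeasured higher orders.

For a single threshold test, the constant $\pi/\sqrt{2k}$ belongs to the classical Chebyshev–Markov moment problem [11]. The order $k^{-1/2}$ under $k$-wise independence is known for majority and for halfspaces [7,12,13]. These results do not give a firing rate, which involves a continuum of threshold tests, reset, and unlimited time. Lemma 2 and the adaptive readings reduce that problem to one test with no loss in the leading constant.

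The extremal populations are built with knowledge of the neuron's parameters, and we do not suggest that cortex produces them. They show that a prediction more accurate than (4) needs an assumption on the mechanism that generates the correlations. The theorem takes $N\to\infty$ before $k\to\infty$ and gives no numerical bound on the remainder at small $k$. Refractory periods and finite synaptic time constants are not covered.
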